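# The inverse problem for spiked matrix models with one-cut structured noise, and a non-Gaussian twin of the spiked Wigner model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rank-one signal is hidden in noise from a trace ensemble, the replica fixed point equations see the noise only through the spectral law of a pre-processed matrix $J(\mathbf Z)$. We ask which laws arise, and from how many noises. We consider regular one-cut potentials that are analytic near the spectrum, at any signal-to-noise ratio (SNR) other than the spectral threshold. In this class, the overlaps of the signal with the eigenvectors, as a function of eigenvalue *rank* alone, determine the noise spectrum and the SNR up to an affine change. We characterize exactly which such functions occur. We then prove that two models can simulate each other, up to contiguity and for all signals of the normalized length, if and only if their laws of $J(\mathbf Z)$ agree. It follows that the spiked Wigner model with SNR $\tilde\lambda\neq1$ is equivalent to no other model of the class if $\tilde\lambda\le 2$, and to exactly one if $\tilde\lambda>2$. This non-Gaussian twin becomes the Gaussian model when its bulk eigenvectors are put in reverse order and its eigenvalues are resampled.

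## I. Introduction

A standard model for principal component analysis asks for a vector $\mathbf X\in\mathbb R^N$, with $\|\mathbf X\|^2\approx N$, given

$$\mathbf Y=\frac{\lambda}{N}\mathbf X\mathbf X^{\intercal}+\mathbf Z .\tag{1}$$

The top eigenvalue leaves the bulk when $\lambda$ crosses a threshold [2, 3]. For Gaussian noise, the optimal error and the performance of message passing are also known [4, 5].

Trace ensembles, with density proportional to $\exp(-\frac N2\mathrm{Tr}\,V(\mathbf Z))$, model noise with dependent entries. Extending [6], Barbier, Camilli, Mondelli and Xu [1] found by the replica method that such data should be pre-processed with

$$J(x)=\lambda V'(x)-\lambda^2\,\mathbb E\,\frac{V'(x)-V'(D)}{x-D},$$

where $D$ follows the limiting spectral law of the noise. Dudeja, Liu and Ma [7] proved that a message passing algorithm built on the same function is optimal in a broad iterative class. The rectangular model is studied in [8].

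The fixed point equations of [1] involve the noise only through the R-transform $\mathcal R$ of $J(D)$. As observed there, a fixed point $m_*$ is shared with a Gaussian surrogate of SNR $\tilde\lambda=\sqrt{-\mathcal R(1-m_*)/m_*}$. This surrogate changes with the prior and matches one number.

These works start from the noise and compute $J$. We go in the opposite direction. Which laws can $J(D)$ have? Can two different noises give the same law, and are they then the same statistical problem? In particular, can one Gaussian surrogate be exact for all priors at once?

We know of no earlier treatment of these questions. Their formal limit as $\lambda\to0$, which prescribes the law of $V'(D)$, is the free moment measure problem of Bahr and Boschert [9], modelled on [10, 11]. There the potential is required to be convex. The closest statistical work is that of Bresler and Harbuzova [12], who relate the sparse spiked covariance and spiked Wigner models in total variation, with parameters matched on a polynomial scale. We use the weaker notion of contiguity and keep exact constants.

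### A. Our contributions

All results concern the regular, non-critical models of Sec. II.

*i)* We show that a model is determined by its *overlap profile* $T(p)$, the rescaled squared overlap of the signal with eigenvectors of rank $pN$. Apart from analyticity conditions, the only constraint on $T>0$ is $p-\int_0^pT\ge c\,p(1-p)$ for some $c>0$ (Result 1).

*ii)* We show that the law of $J(D)$ is a complete invariant for mutual simulation up to contiguity, and we give the simulation (Result 2). No replica formula is used.

*iii)* We count the models behind any law with an analytic square-root density. There are zero, one or two. For the Gaussian model the second one appears exactly above twice the spectral threshold (Result 3).

The existence proof borrows two classical ideas: Stieltjes' use of electrostatic equilibrium to cancel poles [13, §6.7], and Lewy's reflection argument for free boundaries [14].

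## II. Setting

We call $V$ *regular* if the following hold.

- $V\in C^4(\mathbb R)$, $V''$ is bounded below, and $V(x)>(2+\epsilon)\log(1+|x|)$ for some $\epsilon>0$ and large $|x|$.
- The equilibrium density is $\rho(x)=h(x)\sqrt{(r-x)(x-l)}$ on one interval $[l,r]$, where $h>0$ on $[l,r]$ and $h,V$ are real analytic near $[l,r]$.
- The function $V(x)-2\int\log|x-y|\,d\rho(y)$ is minimal only on $[l,r]$.

This includes the quartic and sextic examples of [1]. It includes their Marchenko–Pastur example once the potential is modified away from the spectrum.

By [15, Theorem 2.4], for every $\epsilon>0$ and large $N$, the $k$-th eigenvalue of $\mathbf Z$ is within $N^{-2/3+\epsilon}\min(k,N+1-k)^{-1/3}$ of the $k/N$ quantile of $\rho$, with probability at least $1-e^{-N^c}$. Hence the extreme eigenvalues tend to $l$ and $r$, and the empirical spectral law satisfies

$$W_2(\rho_N,\rho)=O_P(N^{-1/2}).\tag{2}$$

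Write $g_\mu(z)=\int d\mu(y)/(z-y)$ and $g=g_\rho$. The spectral threshold is $\lambda_c=1/g(r)$. A **model** is a pair $(V,\lambda)$ with $V$ regular, $\lambda>0$ and $\lambda\ne\lambda_c$. We identify two models if they have the same $(\rho,\lambda)$ after a change $\mathbf Y\mapsto c\mathbf Y+c'I$ with $c>0$. This loses nothing: $\rho$ determines $V'$ near $[l,r]$, so two regular ensembles with the same $\rho$ are at vanishing total variation distance.

Set $F=1-\lambda g$, with boundary values taken from the upper half-plane $\mathbb C^+$. On $[l,r]$ the equilibrium condition reads $V'=g+\bar g$. Symmetrizing the principal value gives

$$\int\frac{V'(y)}{z-y}\,d\rho(y)=g(z)^2 .\tag{3}$$

The expectation in $J$ therefore equals $V'g-g^2=|g|^2$ on $[l,r]$, and

$$\phi:=1-J=|F|^2>0\quad\text{on }[l,r].\tag{4}$$

If $\lambda>\lambda_c$, then $F$ has a single zero $y_*>r$, and we put $a=-1/(\lambda^2g'(y_*))$. Otherwise $F$ has no zero, we put $a=0$, and all terms containing $y_*$ are dropped. Stieltjes inversion gives

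$$\frac1F=1+\lambda g_\nu,\qquad \nu=\frac{\rho}{\phi}+a\,\delta_{y_*}.\tag{5}$$

The probability measure $\nu$ is the limiting spectral measure of $\mathbf Y$ in the direction of the signal. These facts appear in [7, Lemma 1] and the appendix of [1].

Let $x(p)$ be the quantile function of $\rho$. The **overlap profile** and its deficit are

$$T(p)=\frac1{1-J(x(p))},\qquad B(p)=p-\int_0^pT,\qquad p\in[0,1].$$

For $p<1$, the lowest $pN$ eigenvectors of $\mathbf Y$ carry asymptotically a fraction $\int_0^pT$ of $\|\mathbf X\|^2$. The outlier carries $B(1)=a$.

For sequences of laws or random variables, $\approx$ will denote mutual contiguity. It is transitive and is preserved by Markov kernels. It holds whenever the log-likelihood ratio is tight under both laws.

## III. Recovering the noise from the overlap profile

**Result 1 (Inverse theorem).** *The overlap profile is a bijection from the set of models onto the set of continuous $T:[0,1]\to(0,\infty)$ such that:*

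*(a) $T$ is real analytic on $(0,1)$, is an analytic function of $p^{2/3}$ near $0$, and is an analytic function of $(1-p)^{2/3}$ near $1$;*

*(b) $B(p)\ge c\,p(1-p)$ on $[0,1]$ for some $c>0$.*

No monotonicity of $T$ is required. The noise spectrum will be obtained as a limit of finite convex minimization problems.

### A. Necessity and uniqueness

Near $l$, the distribution function of $\rho$ is $(x-l)^{3/2}$ times a positive analytic function. So $p^{2/3}$ is an analytic coordinate at $l$, and likewise $(1-p)^{2/3}$ at $r$. This gives (a).

By (5), $g_\nu-g=\lambda g g_\nu$. This is the identity

$$\int\psi\,d(\nu-\rho)=\lambda\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\nu(x)\,d\rho(y)\tag{6}$$

for $\psi(x)=1/(z-x)$. Expanding at $z=\infty$ gives (6) for polynomials, and density gives it for all $\psi\in C^1(\mathbb R)$.

Let $\psi$ run through nondecreasing approximations of the indicator of $(x(p),\infty)$. The left side tends to $B(p)$. If $d$ is the diameter of the support of $\nu$, Fatou's lemma gives

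$$B(p)\ge \frac{\lambda}{d}\,p\,\nu\big((x(p),\infty)\big)\ge\frac{\lambda\min T}{d}\,p(1-p).$$

This is (b).

Now take two models with the same profile, both rescaled to $\lambda=1$, and mark the second with tildes. The map $\psi:x(p)\mapsto\tilde x(p)$ is analytic with positive derivative on $[l,r]$. Extend it to a $C^1$ diffeomorphism of $\mathbb R$ with $\psi(y_*)=\tilde y_*$. It sends $\rho$ to $\tilde\rho$ and, since the profiles agree, $\nu$ to $\tilde\nu$.

Let $R(x,y)=(\psi(x)-\psi(y))/(x-y)>0$. Applying (6) once in each model,

$$\iint R\,d\nu\,d\rho=\int\psi\,d(\nu-\rho)=\int x\,d(\tilde\nu-\tilde\rho)=1 .$$

Exchanging the models gives $\iint R^{-1}d\nu\,d\rho=1$. Since $R+R^{-1}\ge2$, with equality only at $R=1$, the map $\psi$ is a translation on $[l,r]$. The two models coincide.

### B. Existence through a particle system

Let $T$ satisfy (a) and (b). Put $a=B(1)\ge0$ and $\lambda=1$. Condition (b) forces $T(0)<1$, and it forces $T(1)>1$ when $a=0$.

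**The particles.** Take $n$ particles, each with two charges

$$\rho_i=\frac1n,\qquad \nu_i=\int_{(i-1)/n}^{i/n}T .$$

If $a>0$, add a last particle with $\rho_{n+1}=0$ and $\nu_{n+1}=a$. On ordered configurations $x_1<x_2<\cdots$, consider the convex energy

$$\mathcal E=\sum_i(\nu_i-\rho_i)x_i-\sum_{i<j}(\nu_i\rho_j+\nu_j\rho_i)\log(x_j-x_i).$$

The first sum equals $\sum_kB(k/n)(x_{k+1}-x_k)$, where every gap has a positive coefficient. So $\mathcal E$ depends only on the gaps, and it tends to $+\infty$ when a gap tends to $0$ or $\infty$. It has a minimizer, at which

$$\nu_i-\rho_i=\sum_{j\ne i}\frac{\nu_i\rho_j+\nu_j\rho_i}{x_i-x_j}.\tag{7}$$

These equations say exactly that the residues cancel in the following product:

$$\Big(1-\sum_i\frac{\rho_i}{z-x_i}\Big)\Big(1+\sum_i\frac{\nu_i}{z-x_i}\Big)=1-\sum_i\frac{\rho_i\nu_i}{(z-x_i)^2}.\tag{8}$$

The last sum has modulus at most $1/(n(\mathrm{Im}\,z)^2)$.

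Multiplying (7) by $x_i$ and summing gives $\sum_kB(k/n)(x_{k+1}-x_k)\le1$. Translate so that $x_{\lceil n/2\rceil}=0$. The functions $p\mapsto x_{\lceil np\rceil}$ are then uniformly bounded on compact subsets of $(0,1)$, and $x_{n+1}$ is bounded if $a>0$. By Helly's theorem, along a subsequence they converge almost everywhere to a nondecreasing $x(p)$, and $x_{n+1}\to y_*\ge\sup_p x(p)$.

Let $\rho$ and $\nu_b$ be the images of $dp$ and $T(p)\,dp$ under $x(\cdot)$. Put $\nu=\nu_b+a\delta_{y_*}$ and $F=1-g_\rho$. Passing to the limit in (8),

$$1/F=1+g_\nu\quad\text{on }\mathbb C^+ .\tag{9}$$

**The density is bounded.** Since $\nu\ge(\min T)\rho$, the imaginary part of (9) gives $\mathrm{Im}F/|F|^2\ge(\min T)\,\mathrm{Im}F$. So $F$ is bounded, $\rho$ has a bounded density, and its distribution function $p(x)$ is Lipschitz.

Put $f=1/T$ and define $\phi(x)=f(p(x))$ on all of $\mathbb R$. This function is bounded and $\frac23$-Hölder, and $\rho=\phi\,\nu_b$.

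**The density is continuous.** For $z\in\mathbb C^+$ with real part $x$, equation (9) gives

$$F(z)+\frac{\phi(x)}{F(z)}=S(z):=1+\phi(x)+\int\frac{\phi(x)-\phi(y)}{z-y}\,d\nu_b(y)+\frac{a\,\phi(x)}{z-y_*}.\tag{10}$$

The integrand is at most $C\min(|x-y|^{-1/3},|x-y|^{-1})$ in modulus, and $\nu_b$ has a bounded integrable density. So the integral is bounded, extends continuously to the closed half-plane, and tends to $0$ as $|x|\to\infty$. In particular $S$ is real and continuous on $\mathbb R\setminus\{y_*\}$.

The set of limit points of $F$ at a real $x\ne y_*$ is connected. By (10) it consists of roots of

$$w^2-S(x)w+\phi(x)=0,$$

so it is a single nonzero point. Thus $F$ extends continuously, without zeros, to $\mathbb R\setminus\{y_*\}$, and $\rho=\mathrm{Im}F/\pi$ is continuous there. Where $\rho>0$ the two roots are conjugate, so

$$|F|^2=\phi\quad\text{and}\quad S^2<4\phi .\tag{11}$$

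**The support is a compact interval.** If $a>0$, then $|S|\to\infty$ at $y_*$, so by (11) the support stays strictly to the left of $y_*$. As $x\to-\infty$, we have $S^2-4\phi\to(1-f(0))^2>0$, so the support is bounded below. If $a=0$, the same argument applies at $+\infty$, because $f(1)\ne1$. By continuity, $|F|^2=\phi$ on the whole support.

On a gap $(x_1,x_2)$ of the support, $F$ would be real, strictly increasing and nonzero. Then $|F(x_1)|\neq|F(x_2)|$, whereas $\phi(x_1)=\phi(x_2)$. So there are no gaps, and the support is an interval $[l,r]$.

### C. Regularity of the solution

Let $\mathcal A$ denote the functions that are continuous on a closed upper half-disc and holomorphic inside it. The radius will be reduced as needed.

**The bulk.** On $(l,r)$ we have $\bar F=f(p)/F$, and hence

$$p'=\frac1{2\pi i}\Big(F-\frac{f(p)}F\Big).\tag{12}$$

Regard this as an ordinary differential equation for $p$, with $F$ given. At $x_0\in(l,r)$, both $F$ and $1/F$ lie in $\mathcal A$, and $f$ is analytic near $p(x_0)\in(0,1)$. Picard iteration gives a solution in $\mathcal A$. By uniqueness it equals $p$ on the diameter, so it is real there. By Schwarz reflection, $p$ is analytic at $x_0$. So is $\rho=p'$, and $F$ continues analytically across $(l,r)$.

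Suppose $\rho(x_0)=0$. Hopf's lemma for the positive harmonic function $\mathrm{Im}F$ gives $\mathrm{Re}F'(x_0)>0$. Then $\phi'(x_0)=2F(x_0)\,\mathrm{Re}F'(x_0)\ne0$. This contradicts $\phi'=f'(p)\rho$. Hence $\rho>0$ on $(l,r)$.

**The edges are not degenerate.** We use two elementary facts, for half-discs centred at $0$.

(H1) If $u$ is Hölder and $|u(t)|\le C|t|^{j+\epsilon}$ for an integer $j\geq 1$, then $u/t^j$ is Hölder with some exponent. To see this for an increment $\delta$, treat $|t|\le\delta^\gamma$ and $|t|>\delta^\gamma$ separately, with $\gamma$ small.

(H2) If $k\in\mathcal A$, $k(0)=0$ and $\mathrm{Re}\,k(t)/t$ is Hölder on the diameter, then $k/t$ is Hölder on a smaller half-disc. Indeed, Privalov's theorem gives a Hölder $k_1\in\mathcal A$ with real part $\mathrm{Re}\,k/t$ on the axis near $0$. Then $k-tk_1$ is analytic at $0$ by reflection, and it vanishes there.

We treat the edge $l$. The edge $r$ is handled in the same way, with $z=r-t^2$ and $1-p$ in place of $p$.

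Extend $F$ by $F(\bar z)=\overline{F(z)}$ and put

$$\mathsf F(t)=F(l+t^2),\qquad F_0=F(l),\qquad k=\log(\mathsf F/F_0).$$

Here $F_0$ is real, $F_0^2=f(0)$, and $\mathsf F,k\in\mathcal A$. For real $t$, the function $u=\mathrm{Re}\,k=\frac12\log(\phi(l+t^2)/f(0))$ is Hölder, and

$$|u(t)|\le C\,p(l+t^2)^{2/3},\qquad \rho(l+t^2)\le C|k(t)|.\tag{13}$$

Since $p$ is Lipschitz, $|u|\le C|t|^{4/3}$. By (H1) and (H2), $k/t$ is Hölder. Let $\kappa$ be its value at $0$.

Suppose $\kappa=0$. Then $|k|\le C|t|^{1+\epsilon}$, and (13) gives first $p(l+t^2)\le C|t|^{3+\epsilon}$ and then $|u|\le C|t|^{2+2\epsilon/3}$. Apply (H1) again, and (H2) to $k/t$. It follows that $k/t^2$ is continuous at $0$, with zero real part there.

For imaginary $t$, however, $k/t^2$ is a difference quotient of $\log|F|$ to the left of $l$. It is real and bounded away from zero, because there $F$ is bounded and $F'(x)=\int(x-y)^{-2}d\rho(y)\ge c>0$. This contradiction shows that $\kappa\neq0$.

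**The edges are analytic.** Write $f(p)=f(0)+p^{2/3}f_1(p^{2/3})$ with $f_1$ analytic. For real $t\ne0$, define an even function $b>0$ by $p(l+t^2)=|t|^3b(t)^3$. It is bounded, by (13). For both signs of $t$, equation (12) reads

$$(t^3b^3)'=\frac t{\pi i}\Big(\mathsf F-\frac{f(p)}{\mathsf F}\Big).$$

Integrating from $0$ gives

$$b(t)^3=A(t)-\frac t{\pi i}\int_0^1s^3\,\frac{b(st)^2f_1\big(s^2t^2b(st)^2\big)}{\mathsf F(st)}\,ds,\tag{14}$$

where

$$A(t)=\frac{2F_0}{\pi i}\int_0^1s^2\,\frac{\sinh k(st)}{st}\,ds .$$

We have $A\in\mathcal A$ and $A(0)=2F_0\kappa/(3\pi i)\ne0$. By (14), $b(t)^3\to A(0)$ as $t\to0$, so $A(0)>0$.

For a small radius, the principal cube root of the right side of (14) defines a contraction on a ball around the constant $A(0)^{1/3}$. This holds both in $\mathcal A$ and among continuous functions on the diameter. So $b$ extends to an element of $\mathcal A$, and it is analytic at $0$ by reflection. Being even, it is analytic in $t^2=x-l$.

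We have shown that $\rho=h\sqrt{(r-x)(x-l)}$, with $h$ positive and analytic on $[l,r]$.

**The potential.** Define

$$V'(z)=2g_\rho(z)+2\pi h(z)\sqrt{(z-l)(z-r)},$$

with the root asymptotic to $z$ at infinity. The two jumps across $[l,r]$ cancel, so $V'$ is analytic near $[l,r]$ and equals $2\,\mathrm{Re}\,g_\rho$ on it. The function $V'-2g_\rho$ is positive just to the right of $r$ and negative just to the left of $l$.

Extend $V'$ smoothly to $\mathbb R$, keeping these signs, with $V'(x)=x$ for large $|x|$. The Euler–Lagrange conditions then hold, strictly outside $[l,r]$. So $V$ is regular with equilibrium measure $\rho$. Since $F(r)\neq0$, the pair $(V,1)$ is a model. By (4) and (11) its profile is $T$. This proves Result 1. ∎

## IV. From the pre-processing function to a simulation algorithm

Let $P^{\mathsf M}_{\mathbf X}$ be the law of (1) in the model $\mathsf M$. We say that $\mathsf M$ *simulates* $\tilde{\mathsf M}$ if there are Markov kernels $K_N$, not depending on the signal, such that

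$$K_NP^{\mathsf M}_{\mathbf X}\approx P^{\tilde{\mathsf M}}_{\mathbf X}$$

for every sequence of signals with $\|\mathbf X\|^2=N+O(\sqrt N)$. Two models are **equivalent** if each simulates the other.

Since the sequence of signals is arbitrary, contiguity is uniform on $\{|\|\mathbf X\|^2-N|\le C\sqrt N\}$. It therefore passes to the joint law of signal and data under any prior with $\|\mathbf X\|^2=N+O_P(\sqrt N)$. This includes i.i.d. priors with unit second moment and finite fourth moment. Any estimation guarantee that holds with probability tending to one then transfers between equivalent models.

**Algorithm (Relabelling the eigenvectors).** *Given $\mathbf Y$ from $\mathsf M$:*

1. *Let $(y_0,\mathbf u_0)$ be the top eigenpair. List the other eigenpairs $(y_i,\mathbf u_i)$, $1\le i\le N-1$, by decreasing $J(y_i)$, breaking ties by eigenvalue.*
2. *Draw an independent matrix from $\tilde{\mathsf M}$, with any fixed signal of norm $\sqrt N$. List its eigenvalues $\tilde y_i$ in the same way, using $\tilde J$.*
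3. *Output $\sum_i\tilde y_i\mathbf u_i\mathbf u_i^\intercal$.*

The cost is one diagonalization and one draw of the target spectrum.

**Result 2 (A complete invariant).** *Two models are equivalent if and only if $J(D)$ and $\tilde J(\tilde D)$ have the same law. In that case the Algorithm performs the simulation.*

### A. A normal form

Let $\|\mathbf X\|^2=N$, $\mathbf e=\mathbf X/\sqrt N$ and $n=N-1$. Write $\mathbf Y=\mathbf U\Lambda\mathbf U^\intercal$ in the order of step 1, with independent random signs on the columns of $\mathbf U$. Put $\boldsymbol\sigma=\mathbf U^\intercal\mathbf e$ and $\mathbf s=\chi\boldsymbol\sigma$, where $\chi^2$ is an independent chi-square variable with $N$ degrees of freedom.

Let $T^\downarrow$ be the decreasing rearrangement of $T$, and $v_i=T^\downarrow((i-\frac12)/n)$. With independent standard Gaussians $\gamma_i$ and a uniform sign, define

$$\xi_0=\pm\sqrt{Na}+\gamma_0,\qquad \xi_i=\sqrt{v_i}\,\gamma_i\quad(1\le i\le n).$$

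The law of $\boldsymbol\xi$ depends only on the law of $J(D)$, because $a=1-\int_0^1T$.

**Lemma.** *For every model, $(\Lambda,\mathbf s)\approx(\Lambda,\boldsymbol\xi)$, where $\boldsymbol\xi$ is independent of $\Lambda$.*

The proof is in the Appendix.

### B. Proof of Result 2

**The norm of the signal.** Let $\delta=O(N^{-1/2})$ and let $\mathbf e$ be a unit vector. Then

$$\tfrac N2\big[\mathrm{Tr}\,V(\mathbf Z\pm\delta\mathbf e\mathbf e^\intercal)-\mathrm{Tr}\,V(\mathbf Z)\big]=\pm\tfrac{N\delta}2\,\mathbf e^\intercal V'(\mathbf Z)\mathbf e+O_P(N\delta^2).$$

This is tight: (2), rotational invariance and $\int V'd\rho=0$ give $\mathbf e^\intercal V'(\mathbf Z)\mathbf e=O_P(N^{-1/2})$. So $\mathbf Z\approx\mathbf Z+\delta\mathbf e\mathbf e^\intercal$, and we may assume $\|\mathbf X\|^2=N$.

**Sufficiency.** The law of $\mathbf Y$ is invariant under orthogonal maps fixing $\mathbf e$. Hence, given $(\Lambda,\mathbf s)$, the matrix $\mathbf U$ is uniform among orthogonal matrices with $\mathbf U^\intercal\mathbf e=\mathbf s/\|\mathbf s\|$. The output of the Algorithm and a true sample of $\tilde{\mathsf M}$ are therefore the images of $(\tilde\Lambda,\mathbf s)$ and $(\tilde\Lambda,\tilde{\mathbf s})$ under the same kernel. In the first pair the components are independent. If the laws of $J(D)$ and $\tilde J(\tilde D)$ agree, the Lemma applied to each model gives

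$$(\tilde\Lambda,\mathbf s)\approx(\tilde\Lambda,\boldsymbol\xi)\approx(\tilde\Lambda,\tilde{\mathbf s}).$$

**Necessity.** Put $L(p)=a+\int_0^pT^\downarrow$. Suppose that $\mathsf M$ simulates $\tilde{\mathsf M}$, and fix $p\in(0,1)$. Let $\Pi$ project on the eigenvectors with indices $0,\dots,\lfloor pn\rfloor$ of the simulated matrix, listed using $\tilde J$. By the Lemma and contiguity, $\mathbf e^\intercal\Pi\mathbf e\to\tilde L(p)$ in probability, uniformly in $\mathbf e$.

Now take $\mathbf e$ uniform on the sphere. Then $\mathbf U$ is Haar distributed and independent of $(\Lambda,\mathbf s)$. The projection $\mathbf M=\mathbf U^\intercal\Pi\mathbf U$ is generated from $\Lambda$ and independent randomness. So $(\mathbf M,\mathbf s)\approx(\mathbf M,\boldsymbol\xi)$, with $\boldsymbol\xi$ independent of $\mathbf M$. Since $0\le M_{ii}\le1$ and $\mathrm{Tr}\,\mathbf M\le pn+1$, Chebyshev's inequality gives

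$$\frac{\boldsymbol\xi^\intercal\mathbf M\boldsymbol\xi}{\|\boldsymbol\xi\|^2}=aM_{00}+\frac1N\sum_{i\ge1}v_iM_{ii}+o_P(1)\le L(p)+o_P(1).$$

By contiguity the same bound holds for $\mathbf s^\intercal\mathbf M\mathbf s/\|\mathbf s\|^2=\mathbf e^\intercal\Pi\mathbf e$. Thus $\tilde L\le L$. For equivalent models $\tilde L=L$, so $\tilde T^\downarrow=T^\downarrow$ and the two laws agree. ∎

## V. Exact Gaussian surrogates

By Results 1 and 2, the models equivalent to a given one correspond to the rearrangements of its profile that satisfy (a) and (b). This lets us count them.

**Result 3 (Twins).** *Let $\mu$ be a probability law with density $h_\mu(j)\sqrt{(j_+-j)(j-j_-)}$, where $j_+<1$ and $h_\mu$ is positive and analytic on $[j_-,j_+]$. The number of models with $J(D)\sim\mu$ is*

- *zero, if $\int(1-j)^{-1}d\mu(j)>1$;*
- *one, with $J$ increasing on the bulk, if $\int(1-j)^{-1}d\mu(j)\le1$ and $j_+\ge0$;*
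- *two, one with $J$ increasing and one with $J$ decreasing on the bulk, if $j_+<0$.*

*In particular, the spiked Wigner model $V(x)=x^2/2$ with SNR $\tilde\lambda\ne1$ is equivalent to no other model if $\tilde\lambda\le2$. If $\tilde\lambda>2$, it is equivalent to exactly one other model, whose noise is not Gaussian.*

*Proof.* We must count the profiles satisfying (a) and (b) that send Lebesgue measure to the law of $1/(1-j)$, $j\sim\mu$. This law has a bounded density. If $T'$ vanished at a point of $(0,1)$, an interval of length $\delta$ would be sent into one of length $O(\delta^2)$, which is impossible. So $T$ is strictly monotone.

With $j(p)$ the quantile function of $\mu$, the only candidates are

$$T_1(p)=\frac1{1-j(p)},\qquad T_2(p)=T_1(1-p).$$

Both satisfy (a). For $T_1$ the deficit $B$ is strictly concave, so (b) holds exactly when $B(1)=1-\int(1-j)^{-1}d\mu\ge0$. For $T_2$ it is strictly convex, so (b) holds exactly when $B'(0)=1-(1-j_+)^{-1}>0$, that is, when $j_+<0$. In that case $T_1$ also satisfies (b). Result 1 gives the count.

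For the Wigner model, $J(x)=\tilde\lambda x-\tilde\lambda^2$. So $\mu$ is a semicircle law with $j_+=\tilde\lambda(2-\tilde\lambda)$, and Result 2 applies. The second model is not Gaussian because its $J$ is decreasing. ∎

We end with some consequences.

**Prior-independent surrogates.** The surrogate SNR $\sqrt{-\mathcal R(1-m)/m}$ of [1] is constant in $m$ exactly when $\mathcal R(u)=\tilde\lambda^2(u-1)$. This is the R-transform of the semicircle law above. So Gaussian noise and the twins are the only models with this property. For them the surrogate can be simulated from the data.

**The twin.** To turn the twin into the Wigner model, keep the top eigenvector, reverse the order of all the others, and attach the eigenvalues of an independent spiked Wigner matrix. This requires no knowledge of the twin's potential.

By (4), the twin has $F(l)=\tilde\lambda-1$. Since it has an outlier, $F(r)=-(\tilde\lambda+1)$. Hence

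$$\lambda/\lambda_c=\tilde\lambda+2,\qquad \frac{|g(l)|}{g(r)}=\frac{\tilde\lambda-2}{\tilde\lambda+2}<1 .$$

For even potentials the last ratio is $1$, and for Marchenko–Pastur noise it exceeds $1$. So the quartic, sextic and Marchenko–Pastur models are not equivalent to a Gaussian model at any non-critical SNR. This is consistent with [1], whose surrogate is chosen for one prior at a time.

**Other noises.** By (4), $J(r)=1-(1-\lambda/\lambda_c)^2$. Therefore every model with $J'>0$ on $[l,r]$ has a twin exactly when $\lambda>2\lambda_c$.

These counts refer to the class of Sec. II. We do not treat several cuts or the critical SNR, and we do not claim closeness in total variation.

## Appendix: Proof of the normal form

We use the contour representation of the likelihood from [1], with control of the error to order one.

Let $\mathcal I=\{1,\dots,n\}$ if $a>0$, and $\mathcal I=\{0,\dots,n\}$ if $a=0$. Fix a positively oriented contour $\Gamma$ close to $[l,r]$. We require that $V$ be analytic on and inside $\Gamma$, that $\phi=1-J$ be bounded below by a positive constant on the real points inside it, and that $y_*$ lie outside it.

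**Step 1: the spectrum.** Let $g_{\mathbf e}(z)=\mathbf e^\intercal(z-\mathbf Z)^{-1}\mathbf e$. Given the noise eigenvalues, it has mean $g_{\rho_N}(z)$ and variance $O(1/N)$ away from the spectrum. By (2) and Cauchy's formula, $g_{\mathbf e}-g$ and its derivative are $O_P(N^{-1/2})$, uniformly on closed sets disjoint from $[l,r]$. The Sherman–Morrison formula gives

$$G_{\boldsymbol\sigma}(z):=\sum_i\frac{\sigma_i^2}{z-y_i}=\frac{g_{\mathbf e}(z)}{1-\lambda g_{\mathbf e}(z)}.\tag{15}$$

If $a=0$, it follows that $y_0\to r$. If $a>0$, locating the pole and its residue gives

$$y_0=y_*+O_P(N^{-1/2}),\qquad\sigma_0^2=a+O_P(N^{-1/2}).\tag{16}$$

By interlacing, the quantile functions of $\frac1n\sum_{i\ge1}\delta_{y_i}$ and $\rho_N$ differ, on the $i$-th interval of length $1/n$, by at most the $i$-th gap of the noise spectrum. So (2) also holds for $\frac1n\sum_{i\ge1}\delta_{y_i}$. Now $1/\phi$ is Lipschitz near $[l,r]$, and discretizing the bounded monotone function $T^\downarrow$ costs $O(1/n)$ in squared $L^2$ norm. Hence

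$$\sum_{i\ge1}\big(1/\phi(y_i)-v_i\big)^2=O_P(1).\tag{17}$$

From now on we ignore events of vanishing probability.

**Step 2: an intermediate law.** Let $\mathbb P$ be the law of $(\Lambda,\mathbf s)$. Let $\mathbb Q$ have the same $\Lambda$-marginal, with conditionally independent coordinates: $s_i\sim\mathcal N(0,1/\phi(y_i))$ for $i\in\mathcal I$, and $s_0\sim\xi_0$ if $a>0$.

By (17), the log-likelihood ratio between $\mathbb Q$ and the law of $(\Lambda,\boldsymbol\xi)$ has conditional mean and variance $O_P(1)$ under both laws. It remains to show that $\mathbb P\approx\mathbb Q$.

Under either law, put $\boldsymbol\sigma=\mathbf s/\|\mathbf s\|$ and

$$w=\frac{\|\mathbf s\|^2}N,\qquad E=\frac1N\sum_{i\in\mathcal I}\phi(y_i)s_i^2,\qquad\Delta=\sup_\Gamma|G_{\boldsymbol\sigma}-g_\nu| .$$

We claim that, under both laws, (16) holds when $a>0$, and

$$w-1,\quad E-1,\quad\Delta\quad\text{are }O_P(N^{-1/2}).\tag{18}$$

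Under $\mathbb P$, the bound on $w$ is immediate, and that on $\Delta$ follows from (15). Under $\mathbb Q$, for Lipschitz $\psi$, Step 1 and Chebyshev's inequality give

$$\frac1N\sum_i\psi(y_i)s_i^2=\int\psi\,d\nu+O_P(N^{-1/2}).$$

This bounds $w-1$ and $\sigma_0^2-a$ and, with Cauchy's formula, $\Delta$. Under both laws,

$$E=\frac w{2\pi i}\oint_\Gamma\phi\,G_{\boldsymbol\sigma}\,dz,\qquad\frac1{2\pi i}\oint_\Gamma\phi\,g_\nu\,dz=1,$$

which bounds $E-1$.

**Step 3: the likelihood.** Put $\mathbf Z_{\boldsymbol\sigma}=\Lambda-\lambda\boldsymbol\sigma\boldsymbol\sigma^\intercal$. By Weyl's integration formula, the $\mathbb P$-density of $\mathbf s$ given $\Lambda$ is proportional to $\exp(-\frac N2w-\frac N2\mathrm{Tr}\,V(\mathbf Z_{\boldsymbol\sigma}))$. By (5),

$$\frac{\det(z-\mathbf Z_{\boldsymbol\sigma})}{\det(z-\Lambda)}=1+\lambda G_{\boldsymbol\sigma}=\frac{1+\lambda F\,(G_{\boldsymbol\sigma}-g_\nu)}{F}.$$

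The winding number of $1/F$ along $\Gamma$ is $1$ if $a>0$, and $0$ otherwise. For small $\Delta$, the argument principle therefore places all $N$ eigenvalues of $\mathbf Z_{\boldsymbol\sigma}$ inside $\Gamma$.

Write $c(\Lambda)$ for any quantity depending only on $\Lambda$. Cauchy's formula and an integration by parts give

$$\begin{aligned}\mathrm{Tr}\,V(\mathbf Z_{\boldsymbol\sigma})&=c(\Lambda)-\frac1{2\pi i}\oint_\Gamma V'\log\big(1+\lambda F\,(G_{\boldsymbol\sigma}-g_\nu)\big)\,dz\\&=c(\Lambda)-\sum_i\sigma_i^2\,\mathcal J(y_i)+O(\Delta^2),\end{aligned}$$

where

$$\mathcal J(y)=\frac\lambda{2\pi i}\oint_\Gamma\frac{V'(z)F(z)}{z-y}\,dz .$$

For $y$ inside $\Gamma$, the residue theorem gives $\mathcal J(y)=J(y)$. For $y$ outside, (3) gives $\mathcal J(y)=\lambda^2g(y)^2$, which equals $1$ at $y_*$. So when $a>0$, (16) gives $(1-\mathcal J(y_0))\sigma_0^2=c(\Lambda)+O_P(1/N)$. In all cases,

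$$\sum_i\sigma_i^2\,\mathcal J(y_i)=c(\Lambda)-\frac Ew+O_P(1/N).$$

Moreover, by (18),

$$w+\frac Ew=1+E+\frac{(w-1)(w-E)}w=1+E+O_P(1/N).$$

The conditional log-density of $\mathbb P$ is thus $c(\Lambda)-\frac N2E+O_P(1)$, under both laws. The conditional log-density of $\mathbb Q$ has the same form, because $|s_0|-\sqrt{Na}=O_P(1)$ when $a>0$. Hence, under both laws,

$$\log\frac{d\mathbb P}{d\mathbb Q}=c(\Lambda)+O_P(1).$$

**Step 4: the constant.** For large $C$, the event $|\log(d\mathbb P/d\mathbb Q)-c(\Lambda)|\le C$ has conditional probability at least $\frac12$ under both laws, except for a set of $\Lambda$ of arbitrarily small probability. Comparing these two conditional probabilities gives $|c(\Lambda)|\le C+\log2$. So the log-likelihood ratio is tight under both laws, and $\mathbb P\approx\mathbb Q$. ∎
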